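# Regularity, a Maximum Principle and Uniqueness for Supercritical Wave Equations with Gradient-Driven Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet problem for
$$u_{tt}+\lambda u_t+|u_t|^{m-1}u_t-\Delta u+\kappa|u|^{p-1}u+\beta u=h$$
on a bounded $C^1$ domain of $\mathbb R^n$, with $n\ge3$, $m\ge2$, $p\ge1$, nonnegative coefficients and bounded $h$. No upper bound is placed on $n$, $m$ or $p$. If $\kappa>0$ and $p>m$, then at positive times every finite-energy solution has energy at most $Cr^{n-2/(m-1)}$ in each ball of radius $r\le1$, with $C$ independent of the solution. For $m>2$ it is therefore Hölder continuous with exponent $(m-2)/(m-1)$. For arbitrary $p$ the same holds, with a data-dependent constant, under a Morrey condition on the initial energy. Data in $W_0^{1,n}\times L^n$ have exactly one finite-energy solution. For $m>2$ and $\kappa=\beta=0$ we prove a maximum principle that does not involve the initial velocity. For $m>2$ and finite-energy data with bounded displacement, it gives local existence and uniqueness of bounded solutions with any locally Lipschitz source.

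**Keywords:** nonlinear damping, supercritical wave equation, Hölder regularity, maximum principle, uniqueness.

**AMS Subject Classification:** 35L71; 35B65; 35B50; 35A02; 35B40.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge3$, be a bounded $C^1$ domain, and put
$$g(s)=|s|^{m-1}s,\qquad f(s)=\kappa|s|^{p-1}s+\beta s,\qquad F(s)=\int_0^sf,$$
where $m\ge2$, $p\ge1$ and $\kappa,\beta\ge0$. Given $\lambda\ge0$ and a bounded function $h(x,t)$, we study
$$(KG)\qquad u_{tt}+\lambda u_t+g(u_t)-\Delta u+f(u)=h,\qquad u|_{\partial\Omega}=0,\qquad (u,u_t)|_{t=0}=(u_0,u_1).$$
A positive coefficient in front of $g$ can be removed by multiplying $u$ by a constant.

Wu and Xue [17] investigated second order systems in Hilbert space with a linear and a gradient-driven damping. They close by announcing, without proof, uniqueness and exponential convergence for $(KG)$ with $h=0$, cubic damping, any odd $p$ and any $n$. Their abstract theory requires nonlinearities that are Lipschitz on bounded sets, so it does not reach large $p$ or $n$. The announcement thus raises a question: can a damping that contains no spatial derivative control a nonlinearity of arbitrary supercritical growth?

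The study of $(KG)$ goes back to Lions and Strauss [14]. For $n=3$ and a source of the opposite sign, well-posedness was obtained by Georgiev and Todorova [4] for $p\le3$, by Bociu and Lasiecka [3] for $p<6m/(m+1)$, and by Guo [6], on the torus, for $p\le\min\{m,(2m+5)/3\}$. For a restoring force and $n=3$, Liu, Meng, Han and Zhang [15] reached $p\le\min\{5,3m\}$, $m\le5$. These works allow energy-type data, but Sobolev embeddings limit the exponents.

Pointwise bounds and partial smoothing are known for one-dimensional or radial solutions, where characteristics can be used (Haraux [7], Joly, Métivier and Rauch [13], Wakasa and Yordanov [16]). For data-independent bounds on the total energy we refer to Ghisi, Gobbino and Haraux [5] and the preprint [18], and for energy decay with supercritical damping to Haraux and Tebou [8].

We prove two estimates of parabolic type, in every dimension and without symmetry. Set
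$$\theta=\frac{m-2}{m-1},\qquad a=\frac2{m-1},\qquad q=\frac{m+1}m .$$
The first (Theorem 2) says that, at positive times,
$$\int_{B_r(x)}\big(u_t^2+|\nabla u|^2+F(u)\big)\le Cr^{n-2+2\theta},\qquad r\le1.$$
It holds for all finite-energy solutions if $\kappa>0$ and $p>m$, and otherwise under a Morrey condition on the data. In particular, for the equation of [17] with a nonzero cubic damping and $p\ge5$, every finite-energy solution is instantly of class $C^{1/2}$. The second estimate (Theorem 3) holds for $m>2$ and $f=0$:
$$\|u(t)\|_\infty\le2\|u_0\|_\infty+C\big(t^\theta+t\|h\|_\infty^{1/m}\big),\qquad t\le1 .$$

As a consequence, for all $n\ge3$, $m\ge2$ and $p\ge1$, data in $W_0^{1,n}\times L^n$ have exactly one finite-energy solution (Theorem 4). For $m>2$, finite-energy data with bounded $u_0$ have exactly one solution that is bounded on finite time intervals (Theorem 5). We do not prove uniqueness for arbitrary finite-energy data, and the nonlinear damping is essential throughout.

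The proofs rest on the observation that $(KG)$ is close to the parabolic equation $g(u_t)=\Delta u-f(u)$ at every scale where the first estimate fails badly. We exploit this by compactness, in the spirit of Avellaneda and Lin [1] and of the work of Imbert and Silvestre [12] on equations that hold only where the gradient is large. Related doubly nonlinear parabolic equations are studied in [11].

Section 2 explains the scaling, and Section 3 contains the energy estimates. The two main estimates are proved in Sections 4 and 5. Section 6 gives uniqueness, convergence and examples.

## 2 The Mechanical Interpretation

Think of $u$ as the displacement of a membrane subject to nonlinear drag. A bump of height $H$ and width $\ell$ produces an elastic force $H/\ell^2$. This balances the drag if the bump relaxes in the time
$$T=T(H,\ell)=(H^{m-1}\ell^2)^{1/m}.$$
The ratio of inertia to elasticity is then $\ell^2/T^2=(\ell^\theta/H)^{2(m-1)/m}$. So inertia is negligible when $H\gg\ell^\theta$.

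To use this, we embed $(KG)$ in the family
$$(P)\qquad\varepsilon u_{tt}+\lambda u_t+g(u_t)-\Delta u+f(u)=h\ \text{ in }\mathcal O\times I,\qquad u|_{\partial\mathcal O}=0,$$
where $\varepsilon>0$, $\mathcal O$ is a translate of $\rho^{-1}\Omega$, and $I$ is a compact interval. We extend $u$ by zero outside $\mathcal O$ and write
$$v=u_t,\qquad e=\frac\varepsilon2v^2+\frac12|\nabla u|^2+F(u),\qquad E(t)=\int e(t),$$
$$G(t,r)=\sup_{x\in\mathbb R^n}\Big(r^{2-n}\int_{B_r(x)}e(t)\Big)^{1/2}.$$
A *solution* is a distributional solution with $u\in L^\infty(I;H^1_0)$, $e\in L^\infty(I;L^1)$ and $v\in L^{m+1}(\mathcal O\times I)$. No energy inequality is assumed. By covering, $G(t,R)\le C(R/r)G(t,r)$ for $R\ge r$.

The function $\tilde u(x,t)=H^{-1}u(x_0+\ell x,t_0+Tt)$ solves $(P)$ with
$$\begin{gathered}\tilde\rho=\rho\ell,\quad\tilde\varepsilon=\varepsilon\ell^2/T^2,\quad\tilde\lambda=\lambda\ell^2/T,\quad\tilde\kappa=\kappa\ell^2H^{p-1},\quad\tilde\beta=\beta\ell^2,\\ \|\tilde h\|_\infty=\|h\|_\infty\ell^2/H,\qquad\tilde G(t,r)=G(t_0+Tt,\ell r)/H.\end{gathered}\tag{2.1}$$

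Constants may always depend on $n,m,p,\Omega$. We shall use the elementary inequalities
$$2F(s)\le sf(s)\le(p+1)F(s),\qquad f^2\le(p+1)Ff',\tag{2.2}$$
$$(g(y)-g(z))y\ge\frac m{m+1}\big(|y|^{m+1}-|z|^{m+1}\big)+c|y-z|^{m+1}.\tag{2.3}$$
The last one is the uniform convexity of $|y|^{m+1}$. It implies $(g(y)-g(z))(y-z)\ge2c|y-z|^{m+1}$.

## 3 Existence and Energy Results

We first justify the energy identity, using a nonlinear multiplier of the kind employed in [15]. In Lemma 1 all spaces are local in $x\in\mathbb R^n$.

**Lemma 1.** *Let $\varepsilon\ge0$ and let $\mathcal O$ be open. Suppose that $u\in L^\infty_tH^1_x$ has zero boundary values, $e\in L^\infty_tL^1_x$, $v\in L^{m+1}$, $\xi\in L^q$, and*
$$\varepsilon u_{tt}-\Delta u+f(u)=-\xi\quad\text{in }\mathcal O\times I.$$
*Then $f(u)\in L^q$, the functions $\nabla u$ and $\sqrt\varepsilon v$ belong to $C_tL^2_x$, and*
$$\partial_te+\xi v=\operatorname{div}(v\nabla u)\quad\text{in }\mathbb R^n\times I.\tag{3.1}$$

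*Proof.* The first claim is clear if $\kappa=0$ or $p\le m$. Otherwise put $\zeta(s)=\operatorname{sgn}(s)\min(|s|,N)^{p/m}$ and take $0\le W\in C_c^\infty(\mathbb R^n)$. The bounded $H^1$ function $W\zeta(u)$ is an admissible test function. For $J=\iint W|\zeta(u)|^{m+1}$ it gives
$$\kappa J\le\iint W\big(|\xi||\zeta|+\varepsilon\zeta'v^2\big)+\iint|\zeta||\nabla u||\nabla W|+2\varepsilon\operatorname*{ess\,sup}_t\int W|v||\zeta| .$$
Since $m\ge2$, we have $\zeta(u)^2\le1+|u|^{p+1}$ and $v^2\in L^q$. Also $\zeta'\le C(1+|\zeta|)$. Hence $J\le C+CJ^{1/(m+1)}$, and $N\to\infty$ gives $f(u)\in L^q$.

Now $\varepsilon u_{tt}-\Delta u\in L^q$, the dual of $L^{m+1}$. Mollify in time, with one-sided kernels near the ends of $I$. The mollified functions and their differences satisfy the local energy identity of the linear equation. For the differences, the localized energy and its time derivative tend to zero in $L^1_t$, so this energy tends to zero uniformly. This proves the continuity and the linear identity for $u$. Adding $\partial_tF(u)=f(u)v\in L^1$ gives (3.1). □

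From now on, test functions in $H^1\cap L^{m+1}$ with bounded support and zero lateral boundary values are admissible.

**Theorem 1 [Existence].** *If $u_0\in H_0^1$, $F(u_0)\in L^1$ and $u_1\in L^2$, then $(KG)$ has a global solution. If $f=0$, the difference $w$ of two solutions with forces $h,\tilde h$ satisfies*
$$\|\nabla_{x,t}w(t)\|_2\le\|\nabla_{x,t}w(0)\|_2+\int_0^t\|h-\tilde h\|_2.\tag{3.2}$$

*Proof.* This is the monotonicity method of [14]. Take Galerkin approximations $u_N$ whose data converge in energy. Along a subsequence, $u_N\to u$ weakly and a.e., $f(u_N)\to f(u)$ in $L^1$, and $g(v_N)\rightharpoonup\xi$ in $L^q$. The limit satisfies the energy equality by Lemma 1. Lower semicontinuity gives $\limsup\iint g(v_N)v_N\le\iint\xi v$, whence $\xi=g(v)$. Estimate (3.2) follows from Lemma 1 applied to $w$. □

Let $0\le\phi\in C_c^1(\mathbb R^n)$ and $k=2+2a$, so that $\frac1k+\frac12+\frac1{m+1}=1$. By (3.1) and Young's inequality, solutions of $(P)$ satisfy
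$$\frac d{dt}\int\phi^ke+\frac12\int\phi^k|v|^{m+1}\le\int\phi^ke+C\int\big(|\nabla\phi|^k+\phi^k|h|^q\big).\tag{3.3}$$
This is uniform in $\varepsilon$ and remains true for $\varepsilon=0$. In particular, for $s\le t$ and $r\le1$,
$$G(t,r)^2\le C\exp(t-s)\Big(G(s,r)^2+(t-s)\big(r^{-2a}+\|h\|_\infty^q\big)\Big).\tag{3.4}$$

**Lemma 2.** *Let $u$ solve $(P)$ on $[-1,0]$ with $\varepsilon\le1$ and $\lambda,\|h\|_\infty\le\Lambda$. If $|u|\le1$, then $G(0,1)\le C(\Lambda)$. If instead $p>m$ and $\kappa>0$, then $G(0,1)\le C(\Lambda,\kappa)$.*

*Proof.* Take a cutoff $0\le\phi\le1$ supported in $B_2(x_0)\times(-1,0]$ and equal to $1$ on $B_1(x_0)\times\{0\}$. For large $k$ put
$$X=\int(\phi^ke)(0)+\iint\phi^k|v|^{m+1},\qquad Z=\iint\phi^{k-1}\big(|\nabla u|^2+F(u)\big).$$
Identity (3.1) gives $X\le C(1+Z+\iint\phi^{k-1}v^2)$. Testing $(P)$ with $\phi^{k-1}u$ gives
$$Z\le C+C\iint\big(\phi^{k-1}(v^2+|v|^m|u|)+\phi^{k-3}u^2\big)+C\varepsilon\int(\phi^{k-1}|vu|)(0).$$
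By Young's inequality,
$$X+Z\le C\Big(1+\iint\phi^{k-m-1}|u|^{m+1}+\int(\phi^{k-2}u^2)(0)\Big).$$
This settles the first case. In the second, $F(u)\ge\kappa|u|^{p+1}/(p+1)$ with $p>m$. For $k$ large, Young's inequality then absorbs the last two integrals into $Z$ and $X$. □

The next lemma replaces differentiation in time, which is not available at this regularity. Write $v^{(\sigma)}(t)=v(t+\sigma)$ and $z^{(\sigma)}(t)=u(t+\sigma)-u(t)$.

**Lemma 3.** *Let $u$ solve $(P)$ with $\varepsilon,\lambda,\|h\|_\infty\le\omega$. Alternatively, let $\omega=0$ and let $u$ be as in Lemma 1 with $\varepsilon=0$, $\xi=g(v)$. Let $0\le\Theta\in C_c^\infty(B\times\operatorname{int}I)$, where $B$ is a ball, and let $0<s\le1$ be smaller than the distance of its time support from $\partial I$. Then*
$$\begin{aligned}S(s):={}&\iint\Theta\Big(\frac12|\nabla z^{(s)}|^2+F(u+z^{(s)})-F(u)-f(u)z^{(s)}\Big)+c\int_0^s\!\!\iint\Theta|v^{(\sigma)}-v|^{m+1}d\sigma\\ \le{}&\int_0^s\!\!\iint\Big(\frac m{m+1}\big(\Theta(t)-\Theta(t-\sigma)\big)|v|^{m+1}-v^{(\sigma)}\nabla\Theta\cdot\nabla z^{(\sigma)}\Big)d\sigma+C\omega,\end{aligned}\tag{3.5}$$
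*and $S(s)\le C(s^2+\omega)$. Here $C$ depends only on $\Theta$ and on a bound for $v$ in $L^{m+1}(B\times I)$.*

*Proof.* Integrate (3.1) over $[t,t+s]$, and then against $\Theta$. With $e_0=\frac12|\nabla u|^2+F(u)$, this gives
$$\iint\Theta\big(e_0(t+s)-e_0(t)\big)+\int_0^s\!\!\iint\big(\Theta g(v^{(\sigma)})+\nabla\Theta\cdot\nabla u(t+\sigma)\big)v^{(\sigma)}d\sigma=O(\omega).$$
Testing the equation with $\Theta z^{(s)}$ gives
$$\iint\Theta\big(\nabla u\cdot\nabla z^{(s)}+f(u)z^{(s)}\big)+\iint\big(\Theta g(v)+\nabla\Theta\cdot\nabla u\big)z^{(s)}=O(\omega).$$
Subtract, and use $z^{(s)}=\int_0^sv^{(\sigma)}d\sigma$ and (2.3). This yields (3.5).

Since $F$ is convex and $|\nabla\Theta|^2\le C\Theta$, the finite number $S^*=\sup_{\sigma\le s}S(\sigma)$ satisfies $S^*\le C(s^2+s\sqrt{S^*}+\omega)$. The last claim follows. □

## 4 Non-Concentration Results

By an *ancient solution* we mean a solution of
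$$g(u_t)=\Delta u-f(u)\quad\text{in }\mathbb R^n\times(-\infty,0)$$
with the regularity of Lemma 1 on every compact time interval. For such a solution, Lemma 3 bounds $\nabla z^{(s)}/s$ in $L^2_{loc}$. Hence $\nabla v\in L^2_{loc}$, and $\nabla z^{(s)}/s\to\nabla v$ in that space. Divide (3.5) by $s^2/2$ and let $s\to0$, using Fatou's lemma for the potential term:
$$\iint\Theta\big(|\nabla v|^2+f'(u)v^2\big)\le\iint\Big(\frac m{m+1}\Theta_t|v|^{m+1}+\frac12v^2\Delta\Theta\Big).\tag{4.1}$$

We need two Liouville theorems. In proving them we may shift time and assume that $u$ is defined slightly beyond $t=0$.

**Lemma 4.** *If an ancient solution satisfies $G(t,r)\le Cr^{1/(2m)}$ for all $t$ and all $r\ge1$, then $e\equiv0$.*

*Proof.* Put $b=1/(2m)$, $\gamma=n-2-1/m>0$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\Gamma=\langle x\rangle^{-\gamma}$. Then $\Delta\Gamma\le-c\langle x\rangle^{-2}\Gamma$. For $R\ge1$ let $W=\Gamma\phi^2$, where $\phi$ is a standard cutoff between $B_R$ and $B_{2R}$. Define
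$$D=\int W|v|^{m+1},\qquad N=\int W\big(|\nabla v|^2+f'(u)v^2+\langle x\rangle^{-2}v^2\big),\qquad V=R^{-\gamma-2}\int_{B_{2R}}v^2 .$$
By (4.1), $D'+cN\le CV$ in distributions.

Summing over dyadic annuli gives $\int We\le CA$, where $A=R^{2/m}$. For a.e. $t$, test the equation with $Wv$ and use (2.2):
$$D=-\int\big(W\nabla v\cdot\nabla u+v\nabla W\cdot\nabla u+Wvf(u)\big)\le CA^{1/2}(N+V)^{1/2}.$$
Therefore
$$D'+cD^2/A\le CV.\tag{4.2}$$

Let $T=T(R^b,R)$. Applying (3.3) to the function rescaled with $(H,\ell)=(R^b,R)$, we find
$$\int_{-T}^0V\le CR^{-\gamma-2}R^nT(R^b/T)^2=CA/T .$$
By (4.2), $\big((t+T)^2D\big)'\le CA+CT^2V$ on $(-T,0)$. Hence, a.e. on $(-T/2,0)$,
$$D\le CA/T=CR^{-b(m-1)/m}.$$
Letting $R\to\infty$ gives $v=0$.

Thus $\Delta u=f(u)$, and the means of $e$ over large balls tend to zero. If $f=0$, the mean value property gives $\nabla u=0$. Otherwise $|u|$ is subharmonic by Kato's inequality, and Jensen's inequality gives $F(u)=0$, that is, $u=0$. □

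**Lemma 5.** *Let $f=0$ and $0<b\le\theta$. If an ancient solution satisfies $G(t,r)\le C\max(r^b,r^\theta)$ for all $t$ and $r$, then $e\equiv0$.*

*Proof.* We use a Moser iteration on the cylinders $Q_R=B_R\times(-R,0)$. Let $\sigma\ge1$, $k=2+3\sigma$,
$$w=\min(|v|,N)^{(m+1)(\sigma-1)},\qquad\zeta(v)=wv,\qquad\Psi(y)=\int_0^yg'\zeta .$$
Then $w\le\zeta'(v)\le Cw$, $0\le\Psi(v)\le w|v|^{m+1}$ and $(g(y)-g(z))\zeta(y)\ge\Psi(y)-\Psi(z)$.

Let $0\le\phi\le1$ be a cutoff supported in $B_{2R}\times(-2R,0]$ and equal to $1$ on $Q_R$. Put $J=\iint\phi^{k-1}w|v|^{m+1}$. Test the backward difference quotient in time of the equation with $\phi^k\zeta(v)$, and pass to the limit. The term at $t=0$ has the favourable sign, so
$$\iint\phi^kw|\nabla v|^2\le CJ+C\iint\phi^{k-2}wv^2 .$$
Testing the equation itself with $\phi^{k-1}\zeta(v)$ gives
$$J\le C\iint w\big(\phi^{k-1}|\nabla v|+\phi^{k-2}|v|\big)|\nabla u| .$$
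Together these yield $J\le C_1\iint\phi^{k-2}w(v^2+|\nabla u|^2)$.

The set where $\phi|v|^{m+1}\ge2C_1(v^2+|\nabla u|^2)$ contributes at most $J/2$. Elsewhere $|v|^{m+1}\le C\phi^{-3}(1+|\nabla u|^2)$. Letting $N\to\infty$, we get
$$\iint_{Q_R}|v|^{(m+1)\sigma}\le C\iint_{Q_{2R}}(1+|\nabla u|^{2\sigma}).\tag{4.3}$$

By Morrey's theorem, the oscillation of $u(t)$ on each ball is bounded. The interior $W^{2,s}$ estimate and the Gagliardo–Nirenberg inequality give, for $1<s<\infty$,
$$\int_{B_R}|\nabla u|^{2s}\le C+C\int_{B_{2R}}|\Delta u|^s=C+C\int_{B_{2R}}|v|^{ms}.\tag{4.4}$$
Start from $\sigma=1$. Each use of (4.3) and (4.4) multiplies $\sigma$ by $q>1$. Hence $\iint_{Q_1}|v|^s\le C_s$ for every finite $s$, where $C_s$ depends on $u$ only through the constant in the hypothesis.

For $R\ge1$, the function $R^{-\theta}u(Rx,Rt)$ satisfies the same hypothesis. Therefore
$$\iint_{Q_R}|v|^s\le C_sR^{n+1-s/(m-1)}.$$
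Taking $s$ large and $R\to\infty$ gives $v=0$. So $u$ is harmonic with sublinear growth, hence constant. □

Call a pair $(b_1,b_2)$ with $-a\le b_1<b_2\le\theta$ *admissible* in either of two situations:

- $b_2\le1/(2m)$;
- $b_1>0$, and only equations with $f=0$ are considered.

Put $\psi(r)=\max(r^{b_1},r^{b_2})$ and note that $\psi(rr')\le\psi(r)\psi(r')$. The following lemma is the main step. It includes the endpoint $b_1=-a$, at which its hypothesis bounds $u$ in $L^{m+1}_{loc}$, up to a constant, without giving compactness there.

**Lemma 6.** *For every admissible pair and every $\eta>0$ there is $L\ge1$, independent of $\kappa$ and $\beta$, with the following property. Let $u$ solve $(P)$ on $[t_0,t_1]$ with $\rho,\varepsilon,\lambda,\|h\|_\infty\le1/L$, and let*
$$G(t,r)\le\psi(r)\qquad(t_0\le t\le t_1,\ r\le L).$$
*If $t_1-t_0\ge L$ or $G(t_0,1)\le1/L$, then $G(t_1,1)\le\eta$.*

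*Proof.* Suppose not. After translations we obtain solutions $u_j$ on $\mathcal O_j\times[-\tau_j,0]$ that satisfy the hypotheses with $L=j$ and have $\int_{B_1}e_j(0)\ge\eta^2$. We pass to subsequences without comment.

*Step 1. Weak limits.* We may assume that $\tau_j\to\tau\in[0,\infty]$. If $\tau<\infty$, then $G_j(-\tau_j,1)\le1/j$ for large $j$, and (3.4) gives
$$G_j(t,1)^2\le C(j^{-2}+t+\tau_j).\tag{4.5}$$
In particular $\tau>0$. Put $Q=\mathbb R^n\times(-\tau,0)$. Since $\Omega$ is $C^1$ and $\rho_j\to0$, the domains $\mathcal O_j$ converge locally to a set $\mathcal O$, which is $\mathbb R^n$ or an open half-space.

By (3.3), $v_j$ is bounded in $L^{m+1}$ on bounded sets. Let $c_j$ be the mean of $u_j(0)$ over $B_1$. If $(c_j)$ is bounded, replace it by $0$. Otherwise assume $|c_j|\to\infty$. Then $z_j=u_j-c_j$ is locally bounded in $L^\infty_tH^1_x$. If $\mathcal O$ is a half-space, then $c_j=0$, because $u_j$ vanishes on a fixed ball. Locally in $Q$ we may assume
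$$z_j\to u\ \text{ a.e., in }L^2\text{ and weakly in }H^1,\qquad v_j\rightharpoonup v\ \text{ in }L^{m+1},\qquad g(v_j)\rightharpoonup\xi\ \text{ in }L^q .$$
Write $w_j=z_j-u$.

We shall use Hedberg's inequality [9]. Let $M_\sigma$ be the spatial maximal operator over radii at most $\sigma\le1$. Suppose the mean of $|\nabla w|$ over every ball of radius $r\le1$ is at most $Cr^{-1-a}$. Poincaré's inequality gives, for a.e. $x$,
$$|w(x)-w_{B_\sigma(x)}|\le C\sum_{r=2^{-i}\sigma}\min\big(rM_\sigma|\nabla w|(x),r^{-a}\big)\le C\big(M_\sigma|\nabla w|(x)\big)^{\frac2{m+1}},\tag{4.6}$$
where $w_B$ is the mean over $B$. This applies to $z_j(t)$, $u(t)$ and $w_j(t)$. By the maximal theorem, they are locally bounded in $L^{m+1}$.

*Step 2. The potential.* There are three cases.

(A) $c_j=0$ and $(\kappa_j,\beta_j)$ converges. Let $f=\lim f_j$.

(B) $c_j=0$ and $\kappa_j+\beta_j\to\infty$. The energy bound and Fatou's lemma give $u=0$. Set $f=0$.

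(C) $|c_j|\to\infty$. Set $f=0$. Since $u_j/c_j\to1$ a.e., Fatou's lemma on $B_R$ gives $\limsup F_j(c_j)\le CR^{-2}\psi(R)^2$ for every $R$. As $b_2<1$, we have $F_j(c_j)\to0$.

By (2.2), $|f_j(s)|\le f_j(N)+(p+1)F_j(s)/N$ for all $N>0$. In case (A) this gives equi-integrability, and in case (C) we take $N=|c_j|$. In both cases $f_j(u_j)\to f(u)$ in $L^1_{loc}$. Hence $-\Delta u+f(u)=-\xi$ in $\mathcal O\times(-\tau,0)$, with zero boundary values.

Put $e=\frac12|\nabla u|^2+F(u)$. For $\zeta\in C_c^\infty(Q)$, Lemma 1 gives
$$\partial_te+\xi v=\operatorname{div}(v\nabla u),\qquad\iint\zeta\big(|\nabla u|^2+f(u)u+\xi u\big)+\iint u\nabla u\cdot\nabla\zeta=0.\tag{4.7}$$
In case (B) these identities are trivial.

In all three cases $F_j(c_j)\to0$, and $\liminf F_j(u_j)\ge F(u)$ a.e. Moreover, by convexity,
$$P_j:=f_j(u_j)z_j-F_j(u_j)+F_j(c_j)\ge0,\qquad\liminf P_j\ge f(u)u-F(u)\ \text{ a.e.}\tag{4.8}$$

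*Step 3. The energy flux.* We use the truncation argument of [2]. Let $\Pi(s)=\max(-1,\min(s,1))$ and $0\le\zeta\in C_c^\infty(\mathcal O\times(-\tau,0))$. Test $(P)$ with $\zeta\Pi(w_j)$.

The inertial term is $O(\varepsilon_j)$. The term containing $f_j$ tends to zero in cases (A) and (C), and it is nonnegative in case (B). The other lower order terms tend to zero, and $\nabla\Pi(w_j)\rightharpoonup0$. Therefore
$$\iint_{\{|w_j|<1\}}\zeta|\nabla w_j|^2\to0 .$$
Thus $\nabla w_j\to0$ locally in measure in $Q$, and hence in $L^q_{loc}$, since $q<2$. It follows that $v_j\nabla u_j\to v\nabla u$ in distributions.

*Step 4. No energy is lost.* Define nonnegative measures on $Q$ by
$$|\nabla w_j|^2\rightharpoonup\mu_1,\qquad F_j(u_j)-F(u)\rightharpoonup\mu_2,\qquad(g(v_j)-g(v))(v_j-v)\rightharpoonup\nu,$$
and put $\mu=\frac12\mu_1+\mu_2$. Since $\varepsilon_jv_j^2\to0$ in $L^1_{loc}$, we have $e_j\rightharpoonup e+\mu$. Also $|v_j|^{m+1}\rightharpoonup\xi v+\nu$. Comparing (3.1) for $u_j$ with (4.7), we obtain
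$$\partial_t\mu+\nu=0.\tag{4.9}$$

Let $0\le\zeta\in C_c^\infty(Q)$. The function $\zeta z_j$ is admissible for large $j$, because either $c_j=0$ or $\mathcal O=\mathbb R^n$. Test $(P)$ with it, subtract the second identity in (4.7), and apply Fatou's lemma to (4.8):
$$\int\zeta\,d(\mu_1+\mu_2)\le\limsup\iint\zeta|v_j|^m|w_j|\le C\limsup\iint\zeta|v_j-v|^m|w_j|.\tag{4.10}$$
The last inequality uses $|w_j|\rightharpoonup0$ in $L^{m+1}_{loc}$.

For fixed $\sigma$, the means of $w_j(t)$ over $B_\sigma(x)$ are locally bounded and tend to zero in $L^2_{loc}$, hence in $L^{m+1}_{loc}$. Put $\zeta_\sigma(y,t)=\sup_{|x-y|\le\sigma}\zeta(x,t)$. Then $\sqrt\zeta\,M_\sigma|\nabla w_j|\le M_\sigma(\sqrt{\zeta_\sigma}|\nabla w_j|)$. So (4.6) and the maximal theorem give
$$\limsup\iint\zeta|w_j|^{m+1}\le C\int\zeta_\sigma\,d\mu_1 .$$
Let $\sigma\to0$ and use Hölder's inequality in (4.10):
$$\int\zeta\,d\mu\le C\Big(\int\zeta\,d\nu\Big)^{\frac m{m+1}}\Big(\int\zeta\,d\mu\Big)^{\frac1{m+1}}.$$
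Hence $\mu\le C\nu$.

For $0\le W\in C_c^\infty(\mathbb R^n)$, the time marginal of $W\mu$ has a bounded density $y\ge0$, and (4.9) gives $y'\le-cy$. If $\tau=\infty$, boundedness forces $y=0$. If $\tau<\infty$, then $y(t)\le C(t+\tau)$ by (4.5), and again $y=0$. Thus $\mu=\nu=0$. Consequently $v_j\to v$ in $L^{m+1}_{loc}$ and $\xi=g(v)$.

*Step 5. Conclusion.* If $\mathcal O$ is a half-space, extend $u$ by odd reflection. If $\tau<\infty$, then $u(t)$ has a limit in $L^{m+1}_{loc}$ as $t\downarrow-\tau$. By (4.5), this limit is a constant at which $F$, and hence $f$, vanishes. Extend $u$ by that constant to $t<-\tau$.

We obtain an ancient solution with $G(t,r)\le C\psi(r)$ for all $r$. By Lemma 4 or Lemma 5, $e\equiv0$. Since $\mu=0$, we get $e_j\to0$ in $L^1_{loc}(Q)$, so we may assume $\int_{B_2}e_j(s)\to0$ for a.e. $s$. For such $s$ close to $0$, (3.3) yields $\eta^2\le C|s|$. This is a contradiction. □

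**Proposition 1.** *Let $u$ solve $(P)$ on $[t_0,t_1]$ with $\rho,\varepsilon\le1$ and $\lambda,\|h\|_\infty\le\Lambda$. Let $(b_1,b_2)$ be admissible, and suppose $G(t,r)\le Ar^{b_1}$ for all $t$ and all $r\le1$.*

(i) *If $G(t_0,r)\le Kr^{b_2}$ for $r\le1$ and $G(t,1)\le K$ for all $t$, then $G(t,r)\le Cr^{b_2}$ for all $t$ and $r\le1$. Here $C=C(K,\Lambda,b_1,b_2)$.*

(ii) *If $b_1>-a$ and $\delta>0$, then $G(t,r)\le Cr^{b_2}$ for $t\ge t_0+\delta$ and $r\le1$. Here $C=C(A,\delta,\Lambda,b_1,b_2)$.*

*Proof.* Take $\eta=2^{b_1-b_2}<1$ in Lemma 6. By (2.1), there is $C_1$ such that the following holds.

$(*)$ Let $\ell\le1/L$, $H\ge C_1\ell^\theta$, and $G(s,r)\le H\psi(r/\ell)$ for $s\in[s_0,t]$ and $r\le1$. If $t-s_0\ge LT(H,\ell)$ or $G(s_0,\ell)\le H/L$, then $G(t,\ell)\le\eta H$.

(i) Fix $\ell_0\le1$ and put $\Psi(r)=\ell_0^{b_2}\psi(r/\ell_0)\ge r^{b_2}$. The number $N=\sup_{t,\,r\le1}G(t,r)/\Psi(r)$ is finite. For $1/L\le r\le1$ we have $G(t,r)\le Kr^{1-n/2}\le C_2\Psi(r)$, with $C_2$ independent of $\ell_0$.

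Suppose $N\ge\max(C_1,LK)$. Since $\Psi(r)\le\Psi(\ell)\psi(r/\ell)$, we may apply $(*)$ to every $\ell\le1/L$, with $s_0=t_0$ and $H=N\Psi(\ell)$. It gives $N\le\max(\eta N,C_2)$. In any case, therefore, $N\le\max(C_1,LK,C_2)$. Take $r=\ell_0$.

(ii) We may assume $A\ge C_1$. For $\ell_0\le1/L$ set
$$\ell_j=2^{-j}\ell_0,\qquad H_j=2^{-jb_2}A\ell_0^{b_1},\qquad T_j=T(H_j,\ell_j).$$
Since $b_2>b_1>-a$, we can choose $\ell_0$ so that $L\sum T_j\le\delta$. We claim that
$$G(t,r)\le H_j\psi(r/\ell_j)\qquad\Big(r\le1,\ t\ge t_0+L\sum_{i<j}T_i\Big).$$
This holds for $j=0$. Assume it for $j$. For $r\ge\ell_j$, the bounds for $j$ and $j+1$ coincide. For $\ell\le\ell_j$ put $H=H_j(\ell/\ell_j)^{b_1}$. Then $H\ge C_1\ell^\theta$, $T(H,\ell)\le T_j$ and $H_j\psi(r/\ell_j)\le H\psi(r/\ell)$. After the further time $LT_j$, $(*)$ gives
$$G(t,\ell)\le\eta H=H_{j+1}(\ell/\ell_{j+1})^{b_1}.$$
This proves the claim. Now let $j\to\infty$. □

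We introduce a condition on the initial data:
$$(\mathcal A_b)\qquad G(0,r)\le Kr^b\quad\text{for }0<r\le1 .$$
By Hölder's inequality, $(\mathcal A_0)$ holds if $(u_0,u_1)\in W_0^{1,n}\times L^n$. Every finite-energy datum satisfies $(\mathcal A_{1-n/2})$. Below, $b_0=\min(\theta,1/(2m))$.

**Theorem 2 [Non-Concentration].** *Let $u$ solve $(KG)$ on $[0,t_1]$. Assume one of the following:*

(a) *$\kappa>0$ and $p>m$;*

(b) *$(\mathcal A_b)$ holds for some $b>-a$.*

*Then for every $\delta>0$,*
$$\int_{B_r(x)}e(t)\le Cr^{n-2/(m-1)}\qquad(x\in\mathbb R^n,\ r\le1,\ \delta\le t\le t_1).\tag{4.11}$$
*For these $t$, $\|u(t)\|_s\le C_s$ for every finite $s$. If $m>2$, then $\|u\|_{C^\theta(\overline\Omega\times[\delta,t_1])}\le C$.*

*In case (a) the constants depend only on $\delta$, the equation and $\|h\|_\infty$. In case (b) they also depend on $b$, $K$ and $\sup_{[0,t_1]}E$.*

*Proof.* In case (a), rescale with $\ell=r$ and $H=r^{-2/(p-1)}$. Then $\tilde\kappa=\kappa$, $\tilde\varepsilon\le1$, $\tilde\lambda\le\lambda$, $\|\tilde h\|_\infty\le\|h\|_\infty$, and $T(H,r)\to0$ as $r\to0$. Lemma 2 gives $G(t,r)\le Cr^{-2/(p-1)}$ for $t\ge\delta/3$ and small $r$. By covering, this holds for all $r\le1$.

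In case (b), (3.4) gives $G(t,r)\le Ar^{-a}$ for some $A$. Proposition 1(i) improves this to
$$G(t,r)\le Cr^{\min(b,b_0)}\qquad(0\le t\le t_1,\ r\le1).\tag{4.12}$$

In both cases $G(t,r)\le Cr^{b_1}$ for $t\ge\delta/3$, with some $b_1\in(-a,0)$. Proposition 1(ii) gives $G(t,r)\le Cr^{b_0}$ for $t\ge2\delta/3$. If $b_0=\theta$, this is (4.11).

Otherwise $b_0>0$, so $u$ is bounded for these times by Morrey's theorem. Move $f(u)$ into $h$ and apply Proposition 1(ii) with the pair $(b_0,\theta)$. Since $\int_{B_r}F(u)\le Cr^n$, (4.11) follows.

The $L^s$ bounds follow from the Poincaré and John–Nirenberg inequalities. As (4.11) controls both $u_t$ and $\nabla u$, Morrey's theorem gives the Hölder bound. □

## 5 The Maximum Principle

In this section $m>2$ and $f=0$. To reach $t=0$ from merely bounded data, errors must be summed over infinitely many time scales. We therefore need a comparison with the parabolic equation that has a rate.

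**Lemma 7.** *There are $C,\gamma>0$ with the following property. Let $u$ solve $(P)$ on $[0,6]$ with $\rho\le1$ and $\varepsilon,\lambda,\|h\|_\infty\le\omega\le1$. If $|u|\le1$ on $[0,4]$, then*
$$\|u(4)\|_\infty\le\|u(2)\|_\infty+C\omega^\gamma .$$

*Proof.* We may assume that $s=\sqrt\omega$ is small. The exponent $\gamma>0$ may decrease from line to line.

*Step 1. Regularity.* Lemma 2, rescaled with $H=1$, gives $G(t,r)\le C$ for $t\in[1/4,4]$ and $r\le1$. By (3.3), $v$ is bounded in $L^{m+1}(B_2(x)\times(1/4,6))$, uniformly in $x$. Proposition 1(ii), with the pair $(0,b_0)$, bounds $u(t)$ in $C^{b_0}(\mathbb R^n)$ for $t\in[1,4]$. Interpolating these two bounds gives
$$\|u(t)-u(t')\|_\infty\le C|t-t'|^\gamma\qquad(t,t'\in[1,4]).\tag{5.1}$$

*Step 2. A discrete parabolic equation.* Define
$$U(t)=\frac1s\int_0^su(t+\sigma)\,d\sigma,\qquad\mathcal R(t)=\Delta U(t)-g\Big(\frac{U(t)-U(t-s)}s\Big)\ \text{ in }\mathcal O,$$
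and let $\mathcal R=0$ outside $\mathcal O$. By $(P)$,
$$\Delta U=\frac1s\int_0^s\big(g(v^{(\sigma)})+\lambda v^{(\sigma)}-h(t+\sigma)\big)d\sigma+\frac\varepsilon s(v^{(s)}-v).$$
Lemma 3 gives
$$\frac1s\int_0^s\iint_{B_1(x)\times(1,5)}|v^{(\sigma)}-v|^{m+1}d\sigma\le Cs .$$
The difference quotient of $U$ is an average of $v^{(\sigma)}$, $|\sigma|\le s$, with density at most $1/s$. Also, $g:L^{m+1}\to L^q$ is Lipschitz on bounded sets, and $\varepsilon/s\le s$. So both terms of $\mathcal R$ are within $Cs^{1/(m+1)}$ of $g(v)$ in $L^q((B_1(x)\cap\mathcal O)\times(2,4))$.

Fix $x_0$ and put $R=s^{-1/(2mn)}$. Averaging over $t_0\in(2,2+s)$, we find times $t_i=t_0+is$, $0\le i\le J$, with $4-2s<t_J\le4-s$ and
$$s\sum_i\int_{B_R(x_0)}|\mathcal R(t_i)|^q\le CR^ns^{1/m}=Cs^{1/(2m)}.\tag{5.2}$$

*Step 3. The running maximum.* Let $\alpha=(2n/R^2)^{1/m}$, and set
$$z_i=U(t_i)-\|U(t_0)\|_\infty-\frac{|x-x_0|^2}{R^2}-\alpha is,\qquad M_i=\max(0,z_0,\dots,z_i),\qquad d_i=\frac{M_i-M_{i-1}}s .$$
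Then $M_0=0$, and each $M_i\in H_0^1(\mathcal O)$ vanishes outside $B_R(x_0)$. In $\mathcal O$,
$$\Delta z_i=g\Big(\frac{z_i-z_{i-1}}s+\alpha\Big)-g(\alpha)+\mathcal R(t_i).$$
On $\{d_i>0\}$ we have $z_i=M_i$ and $(z_i-z_{i-1})/s\ge d_i$, so $\Delta z_i\ge d_i^m-|\mathcal R(t_i)|$ there. Testing with $sd_i$ gives
$$s\int d_i^{m+1}+\int\nabla M_i\cdot\nabla(M_i-M_{i-1})\le s\int|\mathcal R(t_i)|d_i .$$
The gradient terms have a nonnegative sum. Hölder's inequality and (5.2) give $s\sum_i\int d_i^{m+1}\le Cs^{1/(2m)}$, and hence
$$\int(z_J)_+^{m+1}\le\int M_J^{m+1}\le Cs^{1/(2m)}.$$
Since $z_J$ is bounded in $C^{b_0}(B_1(x_0))$, it follows that $z_J(x_0)\le Cs^\gamma$. With (5.1), this gives $u(x_0,4)\le\|u(2)\|_\infty+Cs^\gamma$. The same argument applies to $-u$. □

**Theorem 3 [Maximum Principle].** *Let $m>2$ and $f=0$. There is $C_0=C_0(n,m,\lambda,\Omega)$ such that, for all $u_0\in H_0^1\cap L^\infty$ and $u_1\in L^2$, the solution of $(KG)$ satisfies*
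$$\|u(t)\|_\infty\le2\|u_0\|_\infty+C_0\big(t^\theta+t\|h\|_\infty^{1/m}\big),\qquad0\le t\le1 .$$

*Proof.* We can approximate the data in energy by $C_c^\infty$ data without increasing $\|u_0\|_\infty$. By (3.2), it suffices to treat such data. Then $u$ is continuous on $\overline\Omega\times[0,1]$, by (4.12).

Fix $t_1\le1$ and a large $N\ge1+\lambda$, and put
$$H=\max\Big(\sup_{[0,t_1]}\|u(t)\|_\infty,\ Nt_1^\theta,\ Nt_1\|h\|_\infty^{1/m}\Big).$$
For $t\le t_1$, rescale with this $H$ and with $\ell$ determined by $T(H,\ell)=t/4$. By (2.1),
$$\tilde\varepsilon=\frac{(t/4)^{m-2}}{H^{m-1}},\qquad\ell=\frac t4\sqrt{\tilde\varepsilon}\le1,\qquad\tilde\lambda=\frac{\lambda t\tilde\varepsilon}4,\qquad\|\tilde h\|_\infty=\|h\|_\infty\Big(\frac t{4H}\Big)^m .$$
Lemma 7 applies with $\omega=(1+\lambda)N^{-1}(t/t_1)^{m-2}$ and yields
$$\|u(t)\|_\infty\le\|u(t/2)\|_\infty+CHN^{-\gamma}(t/t_1)^{(m-2)\gamma}.$$
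Sum over $t,t/2,t/4,\dots$; the series converges because $m>2$. For $N$ large we get $\|u(t)\|_\infty\le\|u_0\|_\infty+H/2$ on $[0,t_1]$. The definition of $H$ now gives the claim with $C_0=N$. □

## 6 Uniqueness and Strong Convergence Results

**Theorem 4 [Uniqueness].** *Let $n\ge3$, $m\ge2$ and $p\ge1$. If the data satisfy $(\mathcal A_0)$, in particular if $(u_0,u_1)\in W_0^{1,n}\times L^n$, then $(KG)$ has exactly one global solution. Among data satisfying $(\mathcal A_0)$ with the same $K$, the solution map is Lipschitz in $H_0^1\times L^2$ on bounded time intervals.*

*Proof.* Existence is Theorem 1. Let $u,\tilde u$ be any solutions with such data. By (4.12) and the John–Nirenberg inequality, both are bounded in $L^\infty(0,t_1;L^s)$ for every finite $s$. For $w=u-\tilde u$ this gives
$$\|f(u)-f(\tilde u)\|_2\le C\big\|1+|u|^{p-1}+|\tilde u|^{p-1}\big\|_n\|w\|_{\frac{2n}{n-2}}\le C\|\nabla w\|_2 .$$
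Apply Lemma 1 to $w$. Since $g$ is monotone, $\frac d{dt}\|\nabla_{x,t}w\|_2^2\le C\|\nabla_{x,t}w\|_2^2$. Gronwall's lemma finishes the proof. □

The maximum principle also handles rougher data and sources of either sign.

**Theorem 5.** *Let $m>2$, let $\varphi:\mathbb R\to\mathbb R$ be locally Lipschitz, and let $(u_0,u_1)\in(H^1_0\cap L^\infty)\times L^2$. Among solutions that are bounded on compact time intervals, the Dirichlet problem for*
$$u_{tt}+\lambda u_t+g(u_t)-\Delta u=\varphi(u)$$
*has a unique maximal one. If its lifespan $t^*$ is finite, then $\|u(t)\|_\infty\to\infty$ as $t\uparrow t^*$. It is global if $|\varphi(s)|\le C(1+|s|^m)$, and also if $\varphi=-f$.*

*Proof.* Uniqueness follows from (3.2) and Gronwall's lemma.

Put $N=3(\|u_0\|_\infty+C_0+1)$, and freeze $\varphi$ outside $[-N,N]$ at its values at $\pm N$. The modified problem has a solution, by Picard iteration and (3.2). By Theorem 3, $|u|\le N$ up to the time
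$$t_1=\min\Big(1,\ \frac N{3C_0\max_{[-N,N]}|\varphi|^{1/m}}\Big).$$
This proves local existence and the blow-up alternative. If $|\varphi(s)|\le C(1+|s|^m)$, then $t_1$ is bounded below independently of the data, so the solution is global.

If $\varphi=-f$, Lemma 2 rescaled with $H=N$ shows that $(\mathcal A_0)$ holds at time $t_1/2$. Continue $u$ beyond $t_1$ by Theorem 1. By Theorem 2(b), the continuation is bounded on finite time intervals. □

**Theorem 6.** *Let $h=0$ and $\lambda>0$, and let $u$ be a global solution of $(KG)$ satisfying (a) or (b) of Theorem 2. Then $E(t)\le C\exp(-ct)$ for $t\ge1$. If $m>2$ and $0\le\gamma<\theta$, then also $\|u(t)\|_{C^\gamma(\overline\Omega)}\le C_\gamma\exp(-c_\gamma t)$ for $t\ge1$. In case (a) all constants are independent of the solution.*

*Proof.* The energy is nonincreasing, so the bounds of Theorem 2 are uniform on $[1,\infty)$. For these times,
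$$\|u\|_{m+1}^{m+1}\le\big\||u|^{m-1}\big\|_{n/2}\|u\|^2_{\frac{2n}{n-2}}\le C\|\nabla u\|_2^2 .$$
By Young's and Poincaré's inequalities,
$$\frac d{dt}\int uv=\int\big(v^2-|\nabla u|^2-uf(u)-\lambda uv-ug(v)\big)\le-E+C\int\big(v^2+|v|^{m+1}\big).$$
As in [17], we perturb the energy: $E_\delta=E+\delta\int uv$. Since $E'=-\int(\lambda v^2+|v|^{m+1})$, for small $\delta$ we have $E/2\le E_\delta\le2E$ and $E_\delta'\le-\delta E$. This gives the decay of $E$. Interpolation between $L^2$ and $C^\theta$ gives the rest. □

Three examples show the role of the exponents.

*Example 1.* Theorem 2 needs an assumption such as (a) or (b). Let $m>\max\{p,(n+2)/(n-2)\}$ and choose $u_0\in(H^1_0\cap L^{p+1})\setminus L^{m+1}$. Since $u_t\in L^{m+1}(\Omega\times(0,t))$, we have $u(t)\notin L^{m+1}$ for every $t$. The solution never becomes bounded.

*Example 2.* For $n=m=3$, the exponent in (4.11) cannot be increased with a constant of the stated dependence. By the small data theorem of Christodoulou and Klainerman (see [10, Chapter VI]), the equation $U_{ss}-\Delta U=U_s^3$ with small nonzero data in $C_c^\infty(B_1)$ has a smooth solution on $\mathbb R^3\times[0,\infty)$ with $|\nabla_{x,s}U|\le C/(1+s)$. Its energy is bounded, by Gronwall's lemma. For $r\le1$ put
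$$u^r(x,t)=r^{1/2}U\big(x/r,(1-t)/r\big).$$
This solves $(KG)$ on $B_3\times[0,1]$ with $\lambda=f=h=0$. Its energy is $O(r^2)$, so (b) holds uniformly in $r$ with $b=-1/2$. Yet $\int_{B_r}e(1)=cr^2$ with $c>0$.

*Example 3.* Theorem 3 fails for $m=2$. Take $\lambda=f=h=0$, $u_0=0$ and $u_1=N$. By finite speed of propagation, $u=\log(1+Nt)$ where $\operatorname{dist}(x,\partial\Omega)>t$. This is unbounded as $N\to\infty$.

*Remark 1.* Uniqueness for all finite-energy data, as announced in [17], is not established here. If $\kappa>0$ and $p>m$, Theorem 2 shows that every solution satisfies $(\mathcal A_0)$ at each positive time. By Theorem 4, solutions can then branch only at $t=0$.
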